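# A short comparison of two formulations for the Equitable Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Equitable Traveling Salesman Problem (ETSP), a tour on an even number of vertices is split into its two perfect matchings, whose costs should be as close as possible. Kinable, Smeulders, Delcour, and Spieksma proved that, when the two matchings may have their own edge sets and costs, a formulation with matching variables has a stronger linear relaxation than one with edge variables. We give a short, self-contained proof. To separate the relaxations, we split the constant vector 2/5 on $K_6$ between the two matchings, so that all subtour constraints follow from $5\cdot\frac25=2$. We also reprove that the ETSP is NP-hard on complete graphs, using costs of quadratic rather than exponential size.

*Keywords:* Combinatorial optimization, Traveling Salesman Problem, Linear relaxations, Perfect matchings

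## 1. Introduction

Let $G=(V,E)$ be a graph with $|V|$ even and a cost $d_e$ on each edge. Coloring the edges of a tour alternately blue and red produces two perfect matchings. The ETSP asks for a tour that minimizes the absolute difference of their costs, and a tour is *equitable* if this difference is 0. One may think of two drivers who take turns at the wheel and want equal shares of the driving.

The problem is studied by Kinable, Smeulders, Delcour, and Spieksma (2017). They develop exact algorithms from two integer programs: FBB, with variables for edges, and FBP, with variables for perfect matchings. Their Theorem 4, which we take as their main theorem, says that the linear relaxation of FBP never gives a worse bound than that of FBB, and sometimes gives a better one. In this comparison, the available edges and their costs may depend on the color.

The first half of that theorem is the usual argument for a decomposition in the style of Dantzig and Wolfe (1960). For the second half, Kinable et al. use a half-integral solution on a triangular prism. They inspect the perfect matchings of each color, and leave the feasibility of the solution to the reader. The closest precursor of our instance is a second prism example, given after their Theorem 5, again without verifying the fractional solution. Its costs, like ours, exploit the fact that every perfect matching has an edge leaving each odd vertex set. This fact also underlies the matching inequalities of Edmonds (1965).

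Kinable et al. further show, in their Theorem 2, that the ETSP is NP-hard on complete graphs. Their reduction uses distinct powers of two as costs. At the other extreme, Ophelders, Lambers, Spieksma, and Vredeveld (2021) prove that a complete graph of even order at least six always has an equitable tour if its costs take only two values.

Our aim is a proof of the comparison theorem that needs no case distinction and no list of matchings or cuts. The subtour constraints involve only the sum of the blue and red vectors. We therefore make this sum constant, which settles all those constraints at once, and only then divide it between the colors. This choice is the new ingredient. For the first half of the theorem we keep the map of Kinable et al., and replace their separate computations by one convexity observation.

Section 2 contains the hardness proof. It is not shorter than the original one, but it gives NP-hardness in the strong sense. Section 3, which is independent of Section 2, states the formulations and proves the main theorem. Section 4 concludes.

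## 2. Complexity analysis

In this section both matchings use the same costs, and we write $c(M)=\sum_{e\in M}d_e$. We start from the following NP-complete problem (see Sipser, 2013, Section 7.5).

**Input:** a loopless directed graph $D$ with two distinct vertices $s$ and $t$.
**Goal:** decide whether $D$ has a Hamiltonian path from $s$ to $t$.

The reduction splits each vertex in two, a classical device (see, e.g., Jonker & Volgenant, 1983).

**Theorem 1.** *Deciding whether a complete graph has an equitable tour is NP-hard, even if all costs are integers between $0$ and $|V|^2$. Hence the ETSP is strongly NP-hard on complete graphs.*

**Proof.** Let $D$ have $n$ vertices, and put $K=2(n-1)$. Take the complete graph with two vertices $v^-,v^+$ for each vertex $v$ of $D$. Call the $2n-1$ edges at $t^+$ *special*, and all other edges *ordinary*.

- The special edges get the distinct costs $0,K,2K,\dots,K^2$, where $t^+s^-$ gets $0$ and $t^+t^-$ gets $K$.
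- An ordinary edge costs $0$ if it is of the form $v^-v^+$, costs $2$ if it is $u^+v^-$ for an arc $(u,v)$, and costs $1$ otherwise.

Given a Hamiltonian path from $s$ to $t$, replace each $v$ by $v^-,v^+$, and close the tour with $t^+s^-$. Both matchings cost $K$.

Conversely, let $M_1,M_2$ form an equitable tour. Each $M_i$ has one special edge $e_i$ and $n-1$ ordinary edges. Numbering the matchings so that $d_{e_1}>d_{e_2}$, we get

$$c(M_1)\ \ge\ d_{e_1}\ \ge\ d_{e_2}+K\ \ge\ c(M_2),$$

and equality must hold throughout. By the first equality, the ordinary edges of $M_1$ cost 0, so $M_1$ consists of all edges $v^-v^+$ and $d_{e_1}=K$. By the second, $e_2=t^+s^-$. By the third, all ordinary edges of $M_2$ cost 2, and so represent arcs. Deleting $e_2$ and following the tour from $s^-$ to $t^+$ thus traces a Hamiltonian path of $D$ from $s$ to $t$. □

## 3. Formulations for the ETSP

We now use the general setting in which Kinable et al. (2017) compare their models. For each color $k\in\{b,r\}$, an instance specifies a set $E_k$ of available edges and a cost $d^k_e$ for each $e\in E_k$. We put $E=E_b\cup E_r$, and extend vectors indexed by $E_k$ to $E$ by zeros.

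Let $\chi^Q$ be the incidence vector of $Q\subseteq E$, and write $x(Q)=\sum_{e\in Q}x_e$. The set of perfect matchings of $(V,E_k)$ is $\mathcal M_k$, and $M\in\mathcal M_k$ costs $c^k(M)=d^k\cdot\chi^M$. The cut $\delta(S)$ consists of the edges between $S$ and $V\setminus S$, and $\delta(v)=\delta(\{v\})$.

### 3.1. Formulation FBB

This model has a binary variable $x^k_e$ for each color $k$ and each $e\in E_k$. Its linear relaxation LFBB is the following problem in nonnegative variables:

$$\min\ \left|d^b\cdot x^b-d^r\cdot x^r\right| \tag{1}$$

$$\text{s.t.}\quad x^k(\delta(v))=1\qquad \forall v\in V,\ k\in\{b,r\} \tag{2}$$

$$x^b_e+x^r_e\le 1\qquad \forall e\in E_b\cap E_r \tag{3}$$

$$(x^b+x^r)(\delta(S))\ge 2\qquad \forall S\subsetneq V,\ |S|\ge3. \tag{4}$$

### 3.2. Formulation FBP

This model has a binary variable $y^k_M$ for each color $k$ and each $M\in\mathcal M_k$. Its linear relaxation LFBP, also in nonnegative variables, is:

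$$\min\ \Big|\sum_{M\in\mathcal M_b}c^b(M)y^b_M-\sum_{M\in\mathcal M_r}c^r(M)y^r_M\Big| \tag{5}$$

$$\text{s.t.}\quad \sum_{M\in\mathcal M_k}y^k_M=1\qquad \forall k\in\{b,r\} \tag{6}$$

$$\sum_{k}\ \sum_{M\in\mathcal M_k:\,e\in M}y^k_M\le1\qquad \forall e\in E_b\cap E_r \tag{7}$$

$$\sum_{e\in\delta(S)}\ \sum_{k}\ \sum_{M\in\mathcal M_k:\,e\in M}y^k_M\ge2\qquad \forall S\subsetneq V,\ |S|\ge3. \tag{8}$$

### 3.3. Comparing the formulations

Let $z_{BB}(I)$ and $z_{BP}(I)$ be the optimum values of LFBB and LFBP on an instance $I$. An infeasible program has value $\infty$.

**Theorem 2** (Kinable et al., 2017, Theorem 4). *LFBP is stronger than LFBB. That is, with edge sets and costs allowed to depend on the color:*

*C1: $z_{BP}(I)\ge z_{BB}(I)$ for every instance $I$;*

*C2: $z_{BP}(I)>z_{BB}(I)$ for some instance $I$.*

**Proof.** For C1, let $y$ be feasible for LFBP, and put $x^k=\sum_{M\in\mathcal M_k}y^k_M\chi^M$. By (6), $x^k$ is a convex combination of perfect matchings, so it is nonnegative and satisfies (2). Under this substitution, (1), (3) and (4) become exactly (5), (7) and (8). Thus $x$ is feasible for LFBB and has the same value as $y$.

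For C2, make all edges of $K_6$ available to both colors. Split the vertices into two triples, and let $C$ be the set of nine edges between them. Every edge has red cost 1. The blue cost is 5 on $C$ and 0 elsewhere.

Every red perfect matching costs 3. A triple cannot be perfectly matched within itself, so every blue perfect matching costs at least 5. By (6), $z_{BP}\ge2$.

Now define $x^r$ and $x^b$ by

$$x^r=\tfrac13\chi^C,\qquad x^b_e+x^r_e=\tfrac25\quad\text{for every edge } e.$$

Both vectors are nonnegative and (3) holds, since $\frac13\le\frac25\le1$. At each vertex, $x^r$ sums to 1 and $x^b+x^r$ sums to 2, which gives (2). Every nontrivial cut of $K_6$ has at least five edges, which gives (4). The blue cost is $9\cdot5\cdot(\frac25-\frac13)=3$, and the red cost is $9\cdot\frac13=3$. Hence $z_{BB}=0$. □

We close with three remarks on this instance, none of which is needed for the proof.

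First, the gap is not caused by infeasibility. With triples $\{1,2,3\}$ and $\{4,5,6\}$, the blue matching $\{12,34,56\}$ and the red matching $\{23,45,61\}$ form a tour of value 2. So LFBP gives the exact optimum, while LFBB gives only the trivial bound.

Second, some difference between the colors is unavoidable. Kinable et al. (2017, Theorem 5) show that $z_{BB}=z_{BP}$ whenever $E_b=E_r$ and $d^b=d^r$.

Third, no smaller instance separates the relaxations. On four vertices, adding equations (2) at vertices 1 and 2 and subtracting those at 3 and 4 gives $x^k_{12}=x^k_{34}$. The same holds for the other pairs of disjoint edges. Each $x^k$ is therefore a convex combination of matchings in $\mathcal M_k$, and the substitution used for C1 can be reversed. On two vertices, $x^k$ is itself a perfect matching.

## 4. Conclusion

The comparison of FBB and FBP follows from one substitution and one uneven split of a constant vector on $K_6$. Parity bounds the matching formulation, and the constant sum takes care of all subtour constraints of the edge formulation. Independently, a single chain of three inequalities shows that the ETSP on complete graphs remains NP-hard when the costs are integers between $0$ and $|V|^2$.
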